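\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\title{A note on how often the dynamic dominant resource fairness mechanism falls behind}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\noindent\textbf{Abstract.} With $m$ resource types, the minimum share under the dynamic {\it dominant resource fairness} (DRF) mechanism of Kash, Procaccia and Shah can be only a $1/m$ fraction of the offline optimum. We ask how often such a loss can occur. We prove that the minimum share, summed over the steps, is at least $1/4$ of the summed optima, for every $m$ and every arrival order. The worst-case average of the stepwise ratios is $(2+o(1))/\ln m$. As $m\to\infty$, no dynamically Pareto optimal mechanism improves either constant. Moreover, when there are at least as many resources as agents, dynamic DRF is exactly minimax optimal among such mechanisms, for every monotone and continuous comparison of the minimum shares with the optima. The proofs rest on an exact reduction of dynamic DRF to a single virtual resource.

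\section{Introduction}

Users of a shared cluster need processors, memory and other resources in different proportions. The {\it dominant resource fairness} (DRF) mechanism of Ghodsi et al.\ \cite{Ghodsi} measures each user by the largest fraction that it holds of any resource, and equalizes these fractions. Kash, Procaccia and Shah \cite{Kash} adapted DRF to $n$ agents who arrive one at a time and stay. In their model nothing can be taken back, and a $k/n$ fraction of each resource is available after $k$ arrivals. Their dynamic DRF mechanism satisfies {\it dynamic Pareto optimality} (DPO): at every step it exhausts the available part of some resource.

Several authors have since studied the cost of allocating dynamically. Li, Liu, Zhang and Zhang \cite{Li} proved that dynamic DRF is $1/m$-competitive on $m$ resources, both for the sum of the dominant shares (maxsum) and for their minimum (maxmin). They also showed that no DPO mechanism has a maxmin ratio above $1/(m-1)$. Friedman, Psomas and Vardi \cite{Friedman} and Im et al.\ \cite{Im} considered models in which a limited number of allocations can be revised. Fikioris, Agarwal and Tardos \cite{Fikioris} analyzed a different mechanism, also called dynamic DRF, for demands that vary over time. Jiang et al.\ \cite{Jiang} trained neural allocators for arriving agents and evaluated them by averages over the steps. For items that arrive online to a fixed set of agents, Banerjee, Deo-Campo Vuong and Kleinberg \cite{Banerjee} proved that water-filling is minimax optimal for a large class of objectives at once. Our Theorem~\ref{t:minimax} has the same form as their main result, with a different model and proof.

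The competitive ratio in \cite{Li} is determined by the worst single step. In the maxmin example given there, dynamic DRF is optimal at all steps except the last. Can an adversary keep the mechanism a factor of order $m$ behind for most of the time? To our knowledge this question has not been studied, and the only known guarantee for time averages is the $1/m$ inherited from \cite{Li}.

We show that the answer is no. The table lists the maxmin guarantees, with $o(1)$ referring to $m\to\infty$. The limits in the last column of the two new rows hold even for mechanisms that know all demands in advance.

\begin{center}
\begin{tabular}{lcc}
\hline
Measure & Dynamic DRF & Any DPO mechanism\\
\hline
Worst stepwise ratio \cite{Li} & $\ge 1/m$ & $\le 1/(m-1)$\\
Average stepwise ratio & $\ge (2-o(1))/\ln m$ & $\le (2+o(1))/\ln m$\\
Ratio of the sums over steps & $\ge 1/4$ & $\le 1/4+o(1)$\\
\hline
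\end{tabular}
\end{center}

If the arrival order is uniformly random, the expected average stepwise ratio is also bounded below by a constant. The main tool is a structural fact. Although the exhausted resource may change from step to step, the whole run of dynamic DRF is water-filling on one virtual resource, whose total demand never exceeds that of the most demanded real resource. In particular, at every step the harmonic mean of the dynamic DRF shares is at least the share that static DRF would give if it could reallocate everything.

Section 2 fixes the model. Section 3 constructs the virtual resource and proves minimax optimality. Section 4 determines the time-averaged competitive ratios, and Section 5 lists some open questions.

\section{Dynamic Dominant Resource Fairness}

We use the model of \cite{Kash,Li}, with all amounts multiplied by $n$. This changes no ratio. There are $m$ divisible resources, and $k$ units of each are available at step $k$. Agent $i$ arrives at step $i$ with a normalized demand vector $(d_{i1},\ldots,d_{im})$, where $0<d_{ir}\le1$ and $\max_r d_{ir}=1$. Allocations are non-wasteful, so an agent with {\it dominant share} $y$ holds $y\,d_{ir}$ units of resource $r$. A mechanism chooses shares $y_i^k\ge0$ for $i\le k$ such that
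\begin{equation}\label{e:feas}
y_i^k\ge y_i^{k-1}\quad(i<k),\qquad\quad \sum_{i=1}^k d_{ir}y_i^k\le k\quad(1\le r\le m).
\end{equation}
A resource is {\it saturated} at step $k$ if its constraint is tight. The mechanism satisfies DPO if some resource is saturated at every step. We write $Y^k=\min_{i\le k}y_i^k$. Our impossibility results use only (\ref{e:feas}) and, where stated, DPO. They therefore cover offline mechanisms, and randomized mechanisms that satisfy these conditions in every realization.

The benchmark at step $k$ is the one in \cite{Li}, namely the largest minimum share allowed by the capacities alone. It is the static DRF share
\[
O^k=\frac{k}{L_k},\qquad\text{where}\quad L_k=\max_r\sum_{i=1}^k d_{ir}.
\]
The sequence $L_k$ is nondecreasing, and $\max\{1,k/m\}\le L_k\le k$. Thus $Y^k\le O^k\le\min\{k,m\}$.

We reserve $x_i^k$ for the shares of dynamic DRF. With $x_k^{k-1}=0$, the mechanism finds the largest $M^k$ such that
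\[
\sum_{i=1}^k d_{ir}\max\{x_i^{k-1},M^k\}\le k\quad\text{for all }r,
\]
and sets $x_i^k=\max\{x_i^{k-1},M^k\}$. Maximality gives DPO, and induction gives $M^k\ge1$. Unrolling the definition, we get
\begin{equation}\label{e:max}
x_i^k=\max_{i\le j\le k}M^j,\qquad\text{so that}\qquad x_1^k\ge\cdots\ge x_k^k=M^k\ge1 .
\end{equation}
These facts are from \cite{Kash}. The next one is also essentially there.

\begin{lemma}\label{l:drop}
If $1\le a<k$ and $x_a^k>x_{a+1}^k$, then $x_i^k=x_i^a$ for all $i\le a$.
\end{lemma}
\begin{proof}
By (\ref{e:max}), $M^a>M^j$ for $a<j\le k$. Hence these steps $j$ do not affect the maximum in (\ref{e:max}) when $i\le a$.
\end{proof}

\begin{lemma}\label{l:dpo}
For any DPO mechanism and any $0\le a<k$, some resource $r$ satisfies
$Y^k\sum_{i=a+1}^k d_{ir}\le k-a$. If $a=0$, every resource does.
\end{lemma}
\begin{proof}
For $a=0$ this follows from the capacity constraints. For $a\ge1$, take a resource saturated at step $a$. The first $a$ agents still hold at least $a$ units of it at step $k$.
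\end{proof}

Our examples use two kinds of agents, as do those in \cite{Li}. A {\it heavy} agent has demand $(1,\ldots,1)$. A {\it light} agent has demand $1$ for one resource and $n^{-2}$ for the others. In a {\it two-type instance}, $n\le m$, every agent is heavy or light, and different light agents have different dominant resources. Let $h(a,j)$ be the number of heavy agents among $a+1,\ldots,j$. Then
\begin{equation}\label{e:two}
L_j\le h(0,j)+1+\frac1n,\qquad\quad Y^j\,h(a,j)\le j-a\quad(0\le a<j),
\end{equation}
where the second inequality holds for every DPO mechanism by Lemma~\ref{l:dpo}.

\section{A single virtual resource}

\subsection{The reduction}

Given a run of dynamic DRF, define
\[
H_0=0,\qquad H_k=\sum_{i=1}^k\frac1{x_i^k},\qquad e_k=H_k-H_{k-1}.
\]
We call $e_k$ the {\it virtual demand} of agent $k$. A step adds one term to $H_k$ but may decrease many others, so even the sign of $e_k$ needs proof. We first show that a saturated resource is held disproportionately by the agents with small shares.

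\begin{lemma}\label{l:weight}
Let $r$ be saturated by dynamic DRF at step $k$, and let $f$ be nonnegative and nonincreasing on $[1,\infty)$. Then
\[
\sum_{i=1}^k f(x_i^k)\le\sum_{i=1}^k d_{ir}\,x_i^k f(x_i^k).
\]
\end{lemma}
\begin{proof}
Put $w_0=0$ and $w_i=f(x_i^k)$, so that $w_0\le w_1\le\cdots\le w_k$. Summation by parts and the saturation of $r$ give
\[
\sum_{i=1}^k w_i\,(d_{ir}x_i^k-1)=\sum_{a=0}^{k-1}(w_{a+1}-w_a)\Big(a-\sum_{i=1}^a d_{ir}x_i^k\Big).
\]
The term $a=0$ vanishes. If $a\ge1$ and $w_{a+1}>w_a$, then $x_a^k>x_{a+1}^k$. Lemma~\ref{l:drop} then gives $\sum_{i\le a}d_{ir}x_i^k=\sum_{i\le a}d_{ir}x_i^a\le a$. So every term on the right is nonnegative.
\end{proof}

\begin{theorem}\label{t:virtual}
For every instance, $e_1=1$, and the following hold at every step $k$:
\begin{itemize}
\item[(i)] $0<e_k\le1$;
\item[(ii)] $e_1+\cdots+e_k=H_k\le L_k$;
\item[(iii)] $\sum_{i=1}^k e_ix_i^k=k$, and
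\begin{equation}\label{e:slope}
M^k=\min_{0\le a<k}\frac{k-a}{H_k-H_a}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Since $x_1^1=1$, we have $e_1=1$. Part (ii) follows from Lemma~\ref{l:weight} with $f(x)=1/x$.

For (i), let $k\ge2$, and write $M=M^k$ and $u^+=\max\{u,0\}$. The definition of $H_k$ gives
\begin{equation}\label{e:ek}
Me_k=1-\sum_{i<k}\Big(\frac{M}{x_i^{k-1}}-1\Big)^+ .
\end{equation}
Hence $e_k\le1/M\le1$. Let $r$ be saturated at step $k-1$. Step $k$ hands out at most one more unit of $r$, so
\[
d_{kr}M+\sum_{i<k}d_{ir}\,(M-x_i^{k-1})^+\le1 .
\]
By Lemma~\ref{l:weight} at step $k-1$ with $f(x)=(M/x-1)^+$, the sum in this inequality is at least the sum in (\ref{e:ek}). Therefore $e_k\ge d_{kr}>0$.

For (iii), we use induction on $k$, the identity being empty for $k=0$. Let $\tau<k$ be the number of agents with $x_i^k>M^k$. By (\ref{e:max}) and Lemma~\ref{l:drop}, we have $x_i^k=x_i^\tau$ for $i\le\tau$ and $x_i^k=M^k$ for $i>\tau$. Thus
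\begin{equation}\label{e:tau}
H_k-H_\tau=\frac{k-\tau}{M^k},
\end{equation}
and $\sum_{i\le k}e_ix_i^k=\tau+M^k(H_k-H_\tau)=k$. Since the $e_i$ are positive, every $a<k$ satisfies
\[
M^k(H_k-H_a)\le\sum_{i=a+1}^k e_ix_i^k=k-\sum_{i=1}^a e_ix_i^k\le k-\sum_{i=1}^a e_ix_i^a=k-a .
\]
By (\ref{e:tau}), equality holds for $a=\tau$. This proves (\ref{e:slope}).
\end{proof}

Thus a resource with demands $e_1,e_2,\ldots$ would be saturated at every step, and its constraint alone determines the run. A first consequence concerns the $p$-mean $(\frac1k\sum_i(x_i^k)^p)^{1/p}$ of the shares, which is read as the geometric mean for $p=0$.

\begin{corollary}\label{c:mean}
At every step $k$, the $p$-mean of the dynamic DRF shares is at least $O^k$ if $p\ge-1$. If $p<-1$, it is at least $m^{1/|p|-1}O^k$, and this bound is tight within a factor of $3$.
\end{corollary}
\begin{proof}
The harmonic mean is $k/H_k\ge O^k$, and the $p$-mean is nondecreasing in $p$. If $p<-1$, then $x^p\le1/x$ for $x\ge1$. So the $p$-mean is at least $(O^k)^{1/|p|}\ge m^{1/|p|-1}O^k$. For tightness, take a two-type instance with $n=m$ in which only the last agent is heavy. By (\ref{e:two}), $O^n\ge m/3$ and $M^n\le1$, so the $p$-mean at step $n$ is at most $m^{1/|p|}$.
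\end{proof}

In particular, the maxsum value of dynamic DRF is never below that of static DRF. The maxsum ratio $1/m$ in \cite{Li} is therefore a loss that static DRF already incurs.

\subsection{Minimax optimality}

By turning the virtual demands into real ones, an adversary can impose the minimum shares of dynamic DRF as upper bounds on all DPO mechanisms.

\begin{theorem}\label{t:minimax}
Let $I$ be an instance with $n$ agents and $m$ resources, and let $0<\eta\le1/m$. There is an instance $I'$ with the same $n$ and $m$ such that, for every DPO mechanism and every step $k$,
\[
Y^k(I')\le M^k(I)\qquad\text{and}\qquad L_k(I')\le L_k(I)+\lceil k/m\rceil-1+\eta .
\]
In particular, $O^k(I')\ge O^k(I)/2$. If $m\ge n$, then $O^k(I')\ge O^k(I)/(1+\eta)$.
\end{theorem}
\begin{proof}
Let $e_i$ and $H_k$ belong to $I$. In $I'$, agent $1$ has demand $(1,\eta,\ldots,\eta)$. Agent $i\ge2$ has demand $1$ for the resource $r\equiv i\pmod m$, and demand $e_i$ for every other resource. By Theorem~\ref{t:virtual}(i), these are valid demand vectors.

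Each agent $i\ge2$ demands at least $e_i$ of every resource, and agent $1$ demands $e_1=1$ of resource $1$. Apply Lemma~\ref{l:dpo}, using resource $1$ when $a=0$. It gives $Y^k(I')(H_k-H_a)\le k-a$ for all $0\le a<k$. By (\ref{e:slope}), $Y^k(I')\le M^k(I)$.

For each $r$, at most $\lceil k/m\rceil$ agents $i\le k$ satisfy $i\equiv r\pmod m$. The other agents demand at most $\eta+e_2+\cdots+e_k=\eta+H_k-1$ of $r$ in total. Theorem~\ref{t:virtual}(ii) now gives the bound on $L_k(I')$. Finally, $\lceil k/m\rceil-1+\eta\le k/m\le L_k(I)$. If $m\ge n$, the same quantity equals $\eta\le\eta L_k(I)$.
\end{proof}

A {\it performance measure} is a real function $\Phi(Y;O)$ of the sequences $Y=(Y^1,\ldots,Y^n)$ and $O=(O^1,\ldots,O^n)$ that is nondecreasing in $Y$, and nonincreasing and continuous in $O\in(0,\infty)^n$. It is a {\it ratio measure} if also $\Phi(Y;cO)=\Phi(Y;O)/c$ for $c>0$. The three measures in the introduction are ratio measures. The {\it guarantee} of a mechanism is the infimum of $\Phi$ over the instances with given $n$ and $m$.

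\begin{corollary}\label{c:minimax}
If $m\ge n$, dynamic DRF has the largest guarantee among DPO mechanisms, for every performance measure. For arbitrary $m$ and $n$, its guarantee is at least half that of any DPO mechanism, for every ratio measure.
\end{corollary}
\begin{proof}
Fix a DPO mechanism and an instance $I$. If $m\ge n$, Theorem~\ref{t:minimax} bounds the guarantee of the mechanism by $\Phi(M(I);O(I)/(1+\eta))$. Let $\eta\to0$ and take the infimum over $I$. For arbitrary $m$ and a ratio measure, the bound is $\Phi(M(I);O(I)/2)=2\Phi(M(I);O(I))$.
\end{proof}

\section{Competitive ratios over time}

Formula (\ref{e:slope}) says that $1/M^k$ is the one-sided maximal average of the virtual demands. The next lemma is a weighted form of the classical covering argument for the Hardy--Littlewood maximal inequality \cite{Hardy}.

\begin{lemma}\label{l:cover}
If $t_1\ge\cdots\ge t_k>0$, then
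\[
\sum_{j\le k:\ M^j\le t_j}\frac1{t_j}\le H_k\le L_k .
\]
\end{lemma}
\begin{proof}
We prove the first inequality by induction, starting from the empty sum. If $M^k>t_k$, it follows from $H_{k-1}\le H_k$. Otherwise, let $a$ attain the minimum in (\ref{e:slope}). Steps $a+1,\ldots,k$ contribute at most $(k-a)/t_k\le(k-a)/M^k=H_k-H_a$. The earlier steps contribute at most $H_a$.
\end{proof}

\begin{theorem}\label{t:count}
For every instance, every $k$ and every $t>0$, at most $tL_k$ of the first $k$ steps have $M^j\le t$. Equivalently, for every $\epsilon>0$, at most $\epsilon k$ of them have $M^j\le\epsilon O^k$.
\end{theorem}
\begin{proof}
Take $t_1=\cdots=t_k=t$ in Lemma~\ref{l:cover}.
\end{proof}

We now replace the worst step by an average, in the two natural ways. For a given mechanism and $m$, let
\[
CR_{\rm tot}=\inf_I\min_k\frac{\sum_{j=1}^kY^j}{\sum_{j=1}^kO^j},\qquad\quad
CR_{\rm avg}=\inf_I\min_k\frac1k\sum_{j=1}^k\frac{Y^j}{O^j},
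\]
where $I$ ranges over the instances with $m$ resources and any number of agents.

Both upper bounds use the following two-type instances. Given positive integers $g_1,\ldots,g_q$ with sum $n\le m$, put $s_l=1+g_1+\cdots+g_{l-1}$. {\it Phase} $l$ consists of the $g_l$ steps starting at $s_l$. Agents $s_2,\ldots,s_q$ are heavy, and all others are light. For every step $j$ of phase $l$, inequality (\ref{e:two}) gives
\begin{equation}\label{e:phase}
O^j\ge\frac{s_l}{(1+1/n)\,l},\qquad\text{and, under DPO,}\qquad Y^j\le j-s_l+1 .
\end{equation}
(For $l=1$, the second bound is just $Y^j\le j$.) So under DPO, the minimum shares in phase $l$ add up to at most $g_l(g_l+1)/2$.

\subsection{The total maxmin objective}

\begin{theorem}\label{t:total}
For every $m$, dynamic DRF has $CR_{\rm tot}\ge1/4$. As $m\to\infty$, every DPO mechanism has $CR_{\rm tot}\le1/4+o(1)$, and every mechanism satisfying (\ref{e:feas}) has $CR_{\rm tot}\le1/2+o(1)$.
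\end{theorem}
\begin{proof}
Fix $k$ and $t>0$. We claim that
\[
|\{j\le k:M^j>t\}|\ge\tfrac12\,|\{j\le k:O^j>2t\}| .
\]
We may assume that the set on the right is nonempty. Let $b$ be its largest element, so that it has at most $b$ elements and $tL_b<b/2$. By Theorem~\ref{t:count}, more than $b/2$ of the first $b$ steps have $M^j>t$, which proves the claim. Integrating over $t>0$ gives $\sum_{j\le k}M^j\ge\frac14\sum_{j\le k}O^j$.

For the upper bounds, take $q=\lfloor(m/3)^{2/3}\rfloor$ phases with $g_l=\lceil q/\sqrt l\,\rceil$. Then $n\le2q^{3/2}+q\le m$. Since $q/\sqrt l\ge\sqrt q$, both $g_l$ and $g_l+1$ equal $(1+o(1))q/\sqrt l$, uniformly in $l$. Also $s_l\ge2q(\sqrt l-1)$. By (\ref{e:phase}),
\[
\sum_{j=1}^nO^j\ge\frac{2q^2}{1+1/n}\sum_{l=1}^q\Big(\frac1l-\frac1{l^{3/2}}\Big)=(2-o(1))\,q^2\ln q .
\]
Under DPO,
\[
\sum_{j=1}^nY^j\le\sum_{l=1}^q\frac{g_l(g_l+1)}2=\Big(\frac12+o(1)\Big)q^2\ln q ,
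\]
so the ratio is at most $1/4+o(1)$.

Without DPO, let $u_l$ be the share of agent $s_l$ at the end of phase $l$. Then $Y^j\le u_l$ throughout that phase. Agents $s_1,\ldots,s_l$ all have demand $1$ for the dominant resource of agent $1$. Hence (\ref{e:feas}) gives $u_1+\cdots+u_l\le g_1+\cdots+g_l$ for each $l$. As $g_l$ is nonincreasing, summation by parts yields
\[
\sum_{j=1}^nY^j\le\sum_{l=1}^qg_lu_l\le\sum_{l=1}^qg_l^2=(1+o(1))\,q^2\ln q .
\]
So the ratio is at most $1/2+o(1)$.
\end{proof}

\subsection{The average stepwise ratio}

Write $\rho_j=M^j/O^j$. The next lemma shows that $\rho_j$ can stay small over a long interval only if $L_j$ grows by a large factor there.

\begin{lemma}\label{l:window}
Let $0\le a<b\le n$ and $\gamma=1+\ln(L_b/L_{a+1})$. For every $\epsilon>0$, at most $\epsilon b\gamma$ steps $j\in(a,b]$ have $\rho_j\le\epsilon$. Consequently,
\[
\sum_{j=a+1}^b\rho_j\ge\frac{(b-a)^2}{2b\gamma}.
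\]
\end{lemma}
\begin{proof}
Let $B=\{j\in(a,b]:\rho_j\le\epsilon\}$. The thresholds $t_j=\epsilon b/L_j$ are nonincreasing, and $M^j\le t_j$ for $j\in B$. By Lemma~\ref{l:cover}, for every step $c\le b$,
\[
\sum_{j\in B,\ j\le c}L_j\le\epsilon bL_c .
\]
Let $S(z)$ be the sum of $L_j$ over the $j\in B$ with $L_j\le z$. Taking $c$ to be the last such $j$, if there is one, gives $S(z)\le\epsilon b\min\{z,L_b\}$. Also $S(z)=0$ for $z<L_{a+1}$. Therefore
\[
|B|=\sum_{j\in B}L_j\int_{L_j}^\infty\frac{dz}{z^2}=\int_{L_{a+1}}^\infty\frac{S(z)}{z^2}\,dz\le\epsilon b\gamma .
\]
It follows that $\sum_{j=a+1}^b\rho_j\ge\int_0^\infty(b-a-\epsilon b\gamma)^+\,d\epsilon=(b-a)^2/(2b\gamma)$.
\end{proof}

Since $L_1=1$, the case $a=0$ gives
\begin{equation}\label{e:logL}
\frac1k\sum_{j=1}^k\rho_j\ge\frac1{2(1+\ln L_k)} .
\end{equation}

\begin{theorem}\label{t:avg}
As $m\to\infty$, dynamic DRF has $CR_{\rm avg}=(2+o(1))/\ln m$, and every DPO mechanism has $CR_{\rm avg}\le(2+o(1))/\ln m$.
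\end{theorem}
\begin{proof}
Let $N=\lceil\sqrt{\ln m}\,\rceil$. If $k<N^3$, then the bound (\ref{e:logL}) is at least $1/(2+6\ln N)$, which exceeds $2/\ln m$ for large $m$. Assume $k\ge N^3$. Put $c=\lfloor k/N^2\rfloor$ and $b_i=ci^2$, so that $(1-1/N)k\le cN^2\le k$.

Apply Lemma~\ref{l:window} to the intervals $(b_{i-1},b_i]$ for $2\le i\le N$, and call their parameters $\gamma_i$. We have $(b_i-b_{i-1})^2/b_i=c(2-1/i)^2$. Since $L_{b_1}\ge c/m$ and $L_{b_N}\le cN^2$,
\[
\sum_{i=2}^N\gamma_i\le N+\ln\frac{L_{b_N}}{L_{b_1}}\le N+\ln(mN^2)=(1+o(1))\ln m .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{j=1}^k\rho_j\ge\frac c2\sum_{i=2}^N\frac{(2-1/i)^2}{\gamma_i}
\ge\frac{c\big(\sum_{i=2}^N(2-1/i)\big)^2}{2\sum_{i=2}^N\gamma_i}
\ge\frac{(2-o(1))\,k}{\ln m},
\]
where the $o(1)$ depends only on $m$.

For the upper bound, take $q=\lfloor m/\ln^2m\rfloor$ phases with $g_l=\lceil q\ln(l+1)/l\rceil$. Since $q\ln(l+1)/l\ge\ln(q+1)$, both $g_l$ and $g_l+1$ equal $(1+o(1))\,q\ln(l+1)/l$, uniformly in $l$. Hence $n=(\frac12+o(1))\,q\ln^2q$, which is at most $m$ for large $m$. Moreover,
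\[
s_l\ge q\int_1^l\frac{\ln z}z\,dz=\frac q2\ln^2l .
\]
Each ratio is at most $1$, so the first phase contributes at most $g_1\le q$. By (\ref{e:phase}), every DPO mechanism satisfies
\begin{align*}
\sum_{j=1}^n\frac{Y^j}{O^j}&\le q+\Big(1+\frac1n\Big)\sum_{l=2}^q\frac{l\,g_l(g_l+1)}{2s_l}\\
&\le q+(1+o(1))\sum_{l=2}^q\frac ql\cdot\frac{\ln^2(l+1)}{\ln^2l}=(1+o(1))\,q\ln q .
\end{align*}
Dividing by $n$ and using $\ln q=(1-o(1))\ln m$ completes the proof.
\end{proof}

\subsection{Random arrival order}

The logarithmic loss in Theorem~\ref{t:avg} disappears when the adversary chooses the demands but not their order. We use two classical results. Doob's inequality \cite{Doob} states that a square-integrable martingale $X_1,\ldots,X_s$ satisfies $\mathbb E\max_iX_i^2\le4\,\mathbb EX_s^2$. The ballot theorem of Tak\'acs \cite{Takacs} concerns exchangeable nonnegative integer random variables $X_1,\ldots,X_j$ with a fixed sum $s$. It states that $X_1+\cdots+X_i<i$ holds for all $1\le i\le j$ with probability $(1-s/j)^+$.

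\begin{theorem}\label{t:random}
Let any $n$ demand vectors arrive in uniformly random order. Then $L_n\ge n/m$ does not depend on the order, and dynamic DRF satisfies
\[
\mathbb E\Big[\frac1n\sum_{j=1}^n\rho_j\Big]\ge\max\Big\{\frac1{10},\ \frac12-\frac8{3\sqrt{L_n}}\Big\}.
\]
Moreover, there are populations with $m=n$ and $L_n\to\infty$ on which every DPO mechanism has expected average stepwise ratio at most $1/2+o(1)$.
\end{theorem}
\begin{proof}
Fix a resource $r$ of total demand $L_n$. Put $\lambda=L_n/n$ and $Z_j=\frac1j\sum_{i\le j}d_{ir}$. Given the agents in positions $j+1,\ldots,n$, the agent in position $j$ is uniform among the others. So $Z_n,Z_{n-1},\ldots,Z_1$ is a martingale with mean $\lambda$. Since we sample numbers in $[0,1]$ without replacement, $Z_j$ has variance at most $\lambda/j$. Let $w_j=\min_{l\ge j}Z_l$. Doob's inequality, applied to $Z_n-\lambda,\ldots,Z_j-\lambda$, gives
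\[
\mathbb Ew_j\ge\lambda-2\sqrt{\lambda/j}.
\]

By Theorem~\ref{t:count}, the $s$-th smallest of $M^1,\ldots,M^n$ is at least $s/L_n$. Hence $\sum_{j>a}M^j\ge\sum_{j>a}(n-j+1)/L_n$ for every $0\le a<n$. The weights $w_j$ are nonnegative and nondecreasing, and $\rho_j=M^jL_j/j\ge M^jw_j$. Summation by parts now gives
\[
\sum_{j=1}^n\rho_j\ge\frac1{L_n}\sum_{j=1}^n(n-j+1)\,w_j .
\]
We have $\sum_j(n-j+1)\ge n^2/2$ and
\[
\sum_{j=1}^n\frac{n-j+1}{\sqrt j}=\sum_{l=1}^n\sum_{j=1}^l\frac1{\sqrt j}\le\sum_{l=1}^n(2\sqrt l-1)\le2\int_0^n\sqrt z\,dz=\frac43n^{3/2}.
\]
Taking expectations and dividing by $n$ yields the bound $1/2-8/(3\sqrt{L_n})$. This exceeds $1/10$ if $L_n\ge45$. If $L_n<45$, the bound (\ref{e:logL}) exceeds $1/10$.

For the second statement, take a two-type population with $m=n$ and $\lfloor\sqrt n\rfloor$ heavy agents. Fix a step $j$ and condition on $h=h(0,j)\ge1$. Let $t$ be a positive integer. By (\ref{e:two}), $Y^j>t$ implies $t\,h(j-i,j)<i$ for all $1\le i\le j$. By the ballot theorem, this event has probability $(1-th/j)^+$. Hence
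\[
\mathbb E[Y^j\mid h]\le1+\sum_{t\ge1}\Big(1-\frac{th}j\Big)^+\le1+\frac j{2h}.
\]
Since $L_j\le h+2$, it follows that
\[
\mathbb E\Big[\frac{Y^j}{O^j}\,\Big|\,h\Big]\le\frac12+\frac1h+\frac{h+2}j .
\]
The variable $h$ has mean $j\lfloor\sqrt n\rfloor/n$ and variance at most its mean. By Chebyshev's inequality, it lies within a factor of $2$ of its mean with probability $1-o(1)$, uniformly for $j\ge n^{3/4}$. On that event, the last bound is $1/2+o(1)$. All ratios are at most $1$, so the remaining events and steps add $o(1)$ to the average.
\end{proof}

\section{Conclusion and Future Work}

Dynamic DRF on any number of resources behaves as water-filling on one virtual resource. As a result, its worst maxmin loss cannot persist. It collects at least a quarter of the summed optima, and no DPO mechanism guarantees a larger constant for all $m$.

Two questions remain open. First, Corollary~\ref{c:minimax} leaves a factor of $2$ when $m<n$, and Theorems~\ref{t:total} and~\ref{t:avg} are sharp only as $m\to\infty$. We do not know the exact ratios for two or three resources, or whether dynamic DRF is exactly optimal there. Second, Theorem~\ref{t:random} averages over the steps. It would be interesting to know whether, in random order, $\mathbb E\rho_k$ is bounded below by an absolute constant at each fixed step $k$.

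\end{document}
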